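# Optimal Offline Contextual Bandits for Every Policy Class: Packing and Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy learning in contextual bandits with a class of deterministic policies, unbounded importance weights and no reward model. We give two sets of results. First, we determine the optimal second-order sample complexity of every class, up to universal constants. Competing to accuracy $\varepsilon$ with policies whose importance-weighted reward has variance at most $V$ takes $\Theta\big(V\varepsilon^{-2}(\Lambda(1/\varepsilon)+\ln\frac1\delta)\big)$ samples, where $\Lambda$ is a local packing entropy of the class. This holds for small $\varepsilon$ and $V\in[\varepsilon,1/\varepsilon]$, with a weak coverage condition when there are more than $\varepsilon^{-2}$ actions. It follows that every class has optimal regret of order $\sqrt{V/n}$, has optimal regret of order $\sqrt{V\ln n/n}$, or is unlearnable. Second, we show that pessimistic selection from the class can fail at every sample size when the action space is infinite. A new learner, which bets on the consistent subsets of the log, succeeds without the coverage condition exactly when the Natarajan dimension is finite.

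## 1 Introduction

In the offline contextual bandit problem, a decision rule must be learned from the records of an earlier one. In each round $t\in[n]$, a context $x_t$ arrives, a behavior policy $p$ draws an action $a_t\sim p(\cdot|x_t)$, and a reward $r_t\in[0,1]$ is recorded. From this log, we want a policy whose expected reward, or *value*, is close to the best in a class $\Pi$.

The value $\mu(\pi)$ of a deterministic policy $\pi$ is usually estimated through the *importance-weighted reward*
$$Y^\pi(x,a,r)\triangleq \frac{r\,\mathbf 1\{\pi(x)=a\}}{p(a|x)}.$$
Its variance $\mathsf V(\pi)$ is large when $p$ rarely agrees with $\pi$. The standard remedy is *pessimism*: select the policy in $\Pi$ with the highest lower confidence bound. Ryu, Kwon, Koppe and Jun (2025) showed that a betting-based bound gives regret of order $\sqrt{\mathsf V(\pi^\star)\ln(n|\Pi|)/n}$, which involves only the variance of the best policy $\pi^\star$. Their first open problem asks for the optimal rate.

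For learning, where $\Pi$ is typically infinite, that problem has two parts. What should replace $\ln|\Pi|$? And does pessimism attain the resulting rate?

| | Policy class | Upper bound | Lower bound |
|---|---|---|---|
| Ryu et al. (2025) | finite | $\ln(n\lvert\Pi\rvert)$ | none |
| Jin et al. (2022) | dimension $d$, $K<\infty$ actions | $d\ln(nK)$ | $d$ |
| **Theorem 3.4** | **every deterministic class** | $\Lambda(1/\varepsilon)$ | $\Lambda(1/\varepsilon)$ |

**Table 1.** Samples needed for regret $\varepsilon$ at constant confidence, in units of $V/\varepsilon^2$. Here $d$ is the Natarajan dimension. Jin et al. use an empirical variance proxy or a propensity bound in place of $V$. We always have $d\lesssim\Lambda(1/\varepsilon)\lesssim\min\{\ln|\Pi|,\,d\ln\frac1\varepsilon\}$.

**Contributions.** First, we characterize the sample complexity of each individual class (Section 3). The bounds match in the class, the variance, the accuracy and the confidence, with constants that do not depend on the number of actions. The main step is a combinatorial theorem, $\Lambda(m^2)\lesssim\Lambda(m)$, proved by a container argument.

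The characterization leaves only two possible rates. Under uniform overlap, every VC class has regret of order $n^{-1/2}$ (Kitagawa and Tetenov, 2018). Under a single-policy guarantee, this rate survives only for classes of finite star number. Even intervals on the line pay an extra $\sqrt{\ln n}$.

Second, we answer the question about pessimism. With at most $\varepsilon^{-2}$ actions, one call to a classification oracle with a logarithmic objective is optimal for every class. With infinitely many actions, there is a class of dimension one on which every selection rule has constant regret (Section 4). We give a betting learner that handles all classes of finite Natarajan dimension. This dimension therefore characterizes offline learnability, although it does not characterize supervised multiclass learnability (Brukhim et al., 2022).

Related work is discussed in Appendix A. All proofs are in Appendices B and C.

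**Notation.** The symbols $\lesssim$ and $\asymp$ hide universal constants, and $c$ denotes a universal constant that may change between lines. We write $a\wedge b=\min\{a,b\}$. We often use $\sum_{j\le s}\binom Nj\le(eN/s)^s$, valid for real $0<s\le N$.

## 2 Problem Setting

The context set $\mathcal X$ and action set $\mathcal A$ are countable, to avoid measurability issues, and $K\triangleq|\mathcal A|\le\infty$. The class $\Pi\subseteq\mathcal A^{\mathcal X}$ has at least two members. An *instance* consists of a context distribution, a behavior policy $p$, and a reward distribution on $[0,1]$ for each pair $(x,a)$.

The learner receives $p$ and i.i.d. records $z_t=(x_t,a_t,r_t)$. It outputs a policy $\hat\pi$, which may be stochastic and need not belong to $\Pi$.

Every policy satisfies $\mathbb E[Y^\pi]\le\mu(\pi)$. We set $\mathsf V(\pi)\triangleq\operatorname{Var}(Y^\pi)$ when equality holds, and $\mathsf V(\pi)=\infty$ otherwise. We also define the capped coverage
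$$\mathsf C(\pi)\triangleq\mathbb E_x\Big[\frac1{p(\pi(x)|x)}\wedge K\Big].$$

**Definition 2.1 (Sample complexity).** A policy $\pi\in\Pi$ is *admissible* if $\mathsf V(\pi)\le V$ and $\mathsf C(\pi)\le\varepsilon^{-2}$. Let $n^\star(V,\varepsilon,\delta)$ be the smallest $n$ for which some learner satisfies
$$\mathbb P\big(\mu(\pi)-\mu(\hat\pi)\le\varepsilon\big)\ge1-\delta$$
for every instance and every admissible $\pi$. Define $n^\star_\infty\ge n^\star$ in the same way, without the condition on $\mathsf C$.

Nothing is assumed about the other policies in $\Pi$. The condition on $\mathsf C$ is vacuous when $K\le\varepsilon^{-2}$. Any policy with finite coverage satisfies it once $\varepsilon$ is small.

## 3 The Optimal Rate

### 3.1 Local Entropy of a Policy Class

Let $G_\pi\triangleq\{(x,\pi(x)):x\in\mathcal X\}$ be the graph of $\pi$. For a finitely supported distribution $\nu$ on $\mathcal X\times\mathcal A$, let
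$$d_\nu(\pi,\pi')\triangleq\nu(G_\pi\triangle G_{\pi'}).$$
A family of policies has *width* at most $\ell$ on $\nu$ if its members use at most $\ell$ different actions at each context occurring in the support of $\nu$.

**Definition 3.1 (Local entropy).** A *witness* for $(m,\ell)$ is a triple $(\nu,\rho,F)$ in which $\rho\ge1/m$, the family $F\subseteq\Pi$ has width at most $\ell$ on $\nu$, and
$$\rho<d_\nu(\pi,\pi')\le4\rho\qquad\text{for all distinct }\pi,\pi'\in F.$$
Let $\Lambda(m,\ell)$ be the supremum of $\ln|F|$ over all witnesses, and let $\Lambda(m)\triangleq\Lambda(m,m)$.

Thus $\Lambda$ counts nearly equidistant policies. It is nondecreasing, and $\ln2\le\Lambda(m)\le\ln|\Pi|$ for $m\ge2$.

Two classical parameters control its growth.

- The *Natarajan dimension* $d$ is the largest number of contexts at which one can fix two actions each so that $\Pi$ realizes all $2^d$ combinations.
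- The *star number* $s$ (Hanneke and Yang, 2015), applied here to the graphs, is the largest number of pairs $e_1,\dots,e_s\in\mathcal X\times\mathcal A$ for which there are $\pi_0,\dots,\pi_s\in\Pi$ with $e_j\in G_{\pi_i}\triangle G_{\pi_0}$ exactly when $i=j$.

**Proposition 3.2.** For $m\ge4$, we have $d/8\le\Lambda(m)\lesssim d\ln m$. If $s=\infty$, then $\Lambda(m)\ge\ln\lfloor m\rfloor$. If $s<\infty$, then $\Lambda(m)\lesssim s\ln(2s)$.

Our statistical upper and lower bounds involve $\Lambda$ at different powers of $1/\varepsilon$. The next theorem shows that the power does not matter.

**Theorem 3.3 (Stability).** There is a universal $m_0$ such that $\Lambda(m^2)\lesssim\Lambda(m)$ for every class and every $m\ge m_0$.

The idea is as follows. If a few random pairs often lie on a common policy, a smaller witness can be found by sampling. Otherwise, many of the policies fit inside one small set of pairs, and restricting to that set gives a smaller witness.

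### 3.2 Main Result

**Theorem 3.4 (Optimal sample complexity).** There is a universal $\varepsilon_0>0$ such that, for every class $\Pi$ and all $\varepsilon\le\varepsilon_0$, $V\in[\varepsilon,1/\varepsilon]$ and $\delta\le1/8$,
$$n^\star(V,\varepsilon,\delta)\asymp\frac V{\varepsilon^2}\Big(\Lambda(1/\varepsilon)+\ln\frac1\delta\Big).$$
If $V\ge2K$, the same formula holds when admissibility is replaced by the single-policy concentrability condition $\mathbb E_x[1/p(\pi(x)|x)]\le V$.

In the lower bound, the comparator is the optimal policy. The theorem therefore also applies to the usual offline regret $\mu(\pi^\star)-\mu(\hat\pi)$. Combining it with Proposition 3.2 gives the following.

**Corollary 3.5 (Trichotomy).** Fix $\Pi$, $V>0$ and $\delta\le1/8$. As $\varepsilon\to0$, with constants depending on $\Pi$ and $\delta$,
$$n^\star=\begin{cases}\Theta(V/\varepsilon^2)&\text{if }s<\infty,\\[2pt] \Theta\big(V\ln(1/\varepsilon)/\varepsilon^2\big)&\text{if }s=\infty\text{ and }d<\infty,\\[2pt] \infty&\text{if }d=\infty.\end{cases}$$

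Thresholds on the line belong to the first case, and intervals to the second.

### 3.3 An Optimal Learner

Let $c_1\ge2$ be a sufficiently large universal constant, and set
$$\beta=\frac{\varepsilon}{c_1V},\qquad\alpha=\beta^2V,\qquad M=\frac{120}{\varepsilon^2\alpha^4}.$$
Let $\eta\in(0,1)$ solve $\eta\ln(e/\eta)=\alpha$. The *menu* at $x$ is $L(x)=\mathcal A$ if $K\le M$, and $L(x)=\{a:p(a|x)\ge1/M\}$ otherwise. In both cases $|L(x)|\le M$.

Given $3n$ records, define for $t=2n+1,\dots,3n$
$$\Pi_t\triangleq\big\{\pi\in\Pi:\#\{i\le t:\pi(x_i)\notin L(x_i)\}\le3n\eta\big\},$$
$$\pi_t\triangleq\arg\max_{\pi\in\Pi_t}\sum_{i=1}^n\ln\big(1+(\beta Y^\pi(z_i)\wedge1)\big).\tag{3.1}$$
Ties are broken by a fixed well-ordering of $\Pi$, and $\pi_t$ is a fixed policy if $\Pi_t$ is empty.

Let $g_t(x)$ be the action that $\pi_t$ would take at $x$ *if $x_t$ were replaced by $x$*. The learner outputs the uniform mixture $\hat\pi$ of $g_{2n+1},\dots,g_{3n}$. In this way, the context being served helps decide which policies are eligible.

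When $K\le M$, we have $\Pi_t=\Pi$, and $\hat\pi$ is simply the maximizer of (3.1). This is logarithmic smoothing (Sakhi et al., 2024) with the clipped score of Ryu et al. (2025). It takes one call to a weighted classification oracle.

**Removing the tuning.** The learner above uses $V$ and $\varepsilon$. A betting confidence bound on held-out data removes both.

**Theorem 3.6 (Parameter-free learning).** There is a learner, depending only on $\Pi$ and $\delta\le1/8$, that meets the requirement of Definition 2.1 for every $\varepsilon\le\varepsilon_0$ and $V\in[\varepsilon,1/\varepsilon]$ such that
$$n\ge\frac{cV}{\varepsilon^2}\Big(\Lambda(1/\varepsilon)+\ln\ln\frac1\varepsilon+\ln\frac1\delta\Big).$$

By Proposition 3.2, this matches Theorem 3.4 for every class of infinite star number.

## 4 Large Action Spaces

For large $K$, the learner of Section 3.3 may leave the class. This is unavoidable. Call a learner a *selection rule* if it outputs a mixture of policies in $\Pi\cup\{p\}$. Maximizing any lower confidence bound over $\Pi$ is a selection rule.

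**Proposition 4.1 (Selection can fail).** There is a class with $d=1$ and the following property. For every $n$ and every selection rule, some instance has $\mathsf V(\pi^\star)=1$, has $\mathsf C(\pi^\star)=2$, and gives regret above $1/4$ with probability at least $1/6$.

By Theorem 3.4, $O(\varepsilon^{-2}\ln\frac1{\varepsilon\delta})$ samples suffice for these instances.

We now give a learner that needs no coverage condition. Fix a menu $L$. A finite multiset of pairs $(x,a)$ is *consistent* if each pair has $a\in L(x)$ and all of them lie on the graph of one policy in $\Pi$. A *$D$-predictor*, for $D\ge1$, maps a consistent multiset $\sigma$ and a context $x$ to an action $h(\sigma,x)$. It must satisfy the following: in every consistent $\sigma$, at most $D$ elements $(x,a)$ have $h(\sigma-(x,a),x)\ne a$.

Let $w_t\triangleq(\beta r_t/p(a_t|x_t))\wedge1$. Betting on one policy earns the wealth $\prod_t(1+w_t)$, where the product runs over the records that agree with it. Expanding this product gives a sum over subsets of those records. We instead sum over *all* consistent subsets, counting each once:
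$$Z_t\triangleq\sum_{\sigma\subseteq[t]\text{ consistent}}\ \prod_{i\in\sigma}w_i.$$
Let $g_t$ be the policy that draws $\sigma\subseteq[t-1]$ with probability proportional to its term in $Z_{t-1}$ and then plays $h(\sigma,x)$. The learner outputs the uniform mixture $\hat\pi$ of $g_1,\dots,g_n$.

**Theorem 4.2 (Betting on consistent subsets).** Let $\beta\le1/2$ and $\delta\le1/2$. Let $L(x)=\{a:p(a|x)\ge1/M\}$ with $2\le M\le\infty$, and let $h$ be a $D$-predictor. For every $\pi\in\Pi$, with probability at least $1-\delta$,
$$\mu(\pi)-\mu(\hat\pi)\lesssim\beta\mathsf V(\pi)+\frac{D\ln(e+n/D)+\ln(1/\delta)}{\beta n}+\sqrt{\frac{\mathsf V(\pi)+1}{M}}.$$

**Corollary 4.3 (Learnability).** The complexity $n^\star_\infty$ is finite for all $V,\varepsilon,\delta$ if and only if $d<\infty$. In the range of Theorem 3.4,
$$n^\star_\infty\lesssim\frac V{\varepsilon^2}\Big(d\ln^2\frac1\varepsilon+\ln\frac1\delta\Big).$$
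For linear policies $x\mapsto\arg\max_a\langle\theta,\varphi(x,a)\rangle$ in $\mathbb R^q$, with unique maximizers over any finite action set, $d\ln^2\frac1\varepsilon$ can be replaced by $q\ln\frac1\varepsilon$.

## 5 Conclusion

Local entropy determines the optimal second-order offline regret of every deterministic policy class. Pessimism attains this rate when the number of actions is moderate, while large action spaces can require leaving the class.

Several questions remain. When $K>\varepsilon^{-2}$ and the coverage condition is dropped, our general bounds differ by a factor of up to $\ln^2(1/\varepsilon)$. Our learners for large action spaces are not computationally efficient in general. The constant in Theorem 3.3 is very large. Finally, our rates are worst-case over instances, and we do not treat classes of stochastic policies.

## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
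- N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- S. Athey, S. Wager. Policy learning with observational data. *Econometrica*, 2021.
- J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 2015.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.
- N. Bshouty, Y. Li, P. Long. Using the doubling dimension to analyze the generalization of learning algorithms. *JCSS*, 2009.
- A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. Preprint, 2025.
- A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
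- O. David, S. Moran, A. Yehudayoff. Supervised learning through the lens of compression. *NeurIPS*, 2016.
- *Decision-entropy modulus: Sharp complexity characterizations for offline bandits.* arXiv:2612.44285.
- G. Gabbianelli, G. Neu, M. Papini. Importance-weighted offline learning done right. *ALT*, 2024.
- S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- D. Haussler, P. Long. A generalization of Sauer's lemma. *J. Combin. Theory A*, 1995.
- M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
- Y. Jin, Z. Ren, Z. Yang, Z. Wang. Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900, 2022.
- T. Kitagawa, A. Tetenov. Who should be treated? *Econometrica*, 2018.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
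- J. Liu, H. Qin, J. Liu, M. C. Chou, J.-S. Pang. Offline policy learning with weight clipping and Heaviside composite optimization. arXiv:2601.12117, 2026.
- P. Massart, É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.
-J. J. Ryu, J. Kwon, B. Koppe, K.-S. Jun. Improved offline contextual bandits with second-order bounds: Betting and freezing. *COLT*, 2025.
- O. Sakhi, I. Aouali, P. Alquier, N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.
- D. Saxton, A. Thomason. Hypergraph containers. *Invent. Math.*, 2015.
- A. Swaminathan, T. Joachims. Batch learning from logged bandit feedback through counterfactual risk minimization. *JMLR*, 2015.
- R. Zhan, Z. Ren, S. Athey, Z. Zhou. Policy learning with adaptively collected data. *Management Science*, 2024.
- N. Zhivotovskiy, S. Hanneke. Localization of VC classes: Beyond local Rademacher complexities. *Theoret. Comput. Sci.*, 2018.

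## Appendix A. Related Work

We group earlier results by the type of guarantee, and then list the techniques we borrow.

**Guarantees under uniform overlap.** Kitagawa and Tetenov (2018) and Athey and Wager (2021) obtain root-$n$ regret for VC classes. Zhan et al. (2024) treat adaptive logs and prove a lower bound in terms of the Natarajan dimension. These results constrain the propensities of all actions.

**Single-policy guarantees.** Pessimism in this setting goes back to Swaminathan and Joachims (2015). Gabbianelli et al. (2024), Sakhi et al. (2024) and Ryu et al. (2025) allow unbounded weights, with complexity measured by $\ln|\Pi|$ or a PAC-Bayes term. The closest work on infinite classes is Jin et al. (2022); see also Liu et al. (2026). The upper and lower bounds of Jin et al. differ by a logarithm in $n$ and $K$. Corollary 3.5 identifies the classes for which a logarithm in $n$ is necessary. A separate line of work characterizes offline bandits through a class of reward functions (arXiv:2612.44285), which we do not assume.

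**Local entropy.** Quantities of this kind originate with Le Cam and Birgé. For classification, see Bshouty et al. (2009), Hanneke and Yang (2015), and Zhivotovskiy and Hanneke (2018). The last paper gives class-by-class bounds under bounded noise, where Massart and Nédélec (2006) had found an unavoidable logarithm for rich classes. We know of no earlier version of Theorem 3.3.

**Borrowed techniques.** Lemma B.3 is a simple instance of the container method (Balogh et al., 2015; Saxton and Thomason, 2015). Offset processes are due to Liang et al. (2015). Pairing a reverse martingale with a forward one is due to Aden-Ali et al. (2023). Menus appear in Brukhim et al. (2022) and Cohen et al. (2025), and a policy that leaves its menu behaves like a partial concept (Alon et al., 2021).

Proposition 4.1 adapts the Cantor class of Daniely and Shalev-Shwartz (2014), and the linear predictor in Corollary 4.3 follows their compression argument. Running a realizable learner on consistent subsets is a known idea (David et al., 2016; Hopkins et al., 2022). Section 4 adds the weighting of subsets by wealth.

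## Appendix B. Deferred Proofs for the Optimal Rate

Technical lemmas are collected in Appendix B.6. Throughout, a *list* of pairs may contain repetitions. The *trace* of a policy on a list is the binary vector recording which entries lie on its graph.

### B.1 Proof of Theorem 3.4 (Lower Bound)

Let $m=\varepsilon^{-1/4}$, with $\varepsilon$ small enough that $192\varepsilon m^3\le1$. Take a witness $(\nu,\rho,F)$ for $(m,m)$ with $|F|\ge2$. We show that
$$n^\star\gtrsim V\varepsilon^{-2}\ln(|F|/\delta).$$
This suffices, since $\Lambda(1/\varepsilon)\lesssim\Lambda(m)$ by Theorem 3.3.

**The instances.** Draw contexts from the marginal of $\nu$. Fix $\pi_0\in F$ and define
$$u(x,a)=\begin{cases}\nu(a|x)+\nu(\pi_0(x)|x)&\text{if }a\ne\pi_0(x),\\0&\text{otherwise,}\end{cases}$$
so that $0\le u\le1$. Let
$$\Delta(g,g')=\mathbb E_x\big[\mathbf 1\{g(x)\ne g'(x)\}\,\big(u(x,g(x))+u(x,g'(x))\big)\big],$$
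extended to stochastic policies by averaging. Then $\Delta$ satisfies the triangle inequality, and $\Delta\ge d_\nu$ on $F$. Also, for $\theta\in F$,
$$\mathbb E_x[u(x,\theta(x))]=d_\nu(\theta,\pi_0)\le4\rho.$$

Put $\lambda=2\varepsilon/\rho\le2\varepsilon m$. In instance $\theta\in F$, the mean reward is $b+\lambda u(x,a)$ if $a=\theta(x)$, and $b-\lambda u(x,a)$ otherwise. We choose $b$ below. The policy $\theta$ is optimal, and the regret of any $g$ equals $\lambda\Delta(\theta,g)$. Hence the events
$$E_\theta=\{\text{regret in instance }\theta\text{ is at most }\varepsilon\}=\{\Delta(\theta,\hat\pi)\le\rho/2\}$$
are disjoint.

**Variance and information.** Set $b=2\lambda$, $\gamma=\frac1m\wedge\frac{24\varepsilon}V$ and $\kappa=\frac{\gamma V}{48\varepsilon}\le\frac12$. At $x$, the behavior policy gives probability $\gamma$ to each action used by $F$ other than $\pi_0(x)$. The remaining mass, which is at least $\gamma$, goes to $\pi_0(x)$. The reward at $(x,a)$ takes the values $0$ and $h=4b+\kappa u(x,a)\le1$, with the prescribed mean.

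We have $\mathsf C(\theta)\le1/\gamma\le\varepsilon^{-2}$. The means lie in $[b/2,3b/2]$ and $b\rho=4\varepsilon$, so
$$\mathbb E[(Y^\theta)^2]\le\frac{3b}{2\gamma}(4b+4\kappa\rho)=\frac{6b^2}\gamma+\frac V2\le V.$$
The last step uses $6b^2/\gamma\le\max\{96\varepsilon^2m^3,\,4\varepsilon m^2V\}\le V/2$. Thus $\theta$ is admissible.

Instances $\theta$ and $\pi_0$ differ only at pairs $(x,\theta(x))$ with $\theta(x)\ne\pi_0(x)$. At such a pair, the $\chi^2$-divergence between the reward laws is at most
$$\frac{(bu/h)^2}{(b/2h)(1/2)}\le\frac{4bu}\kappa.$$
The KL divergence per record is therefore at most $16\gamma b\rho/\kappa=3072\,\varepsilon^2/V$.

**Testing.** Suppose a learner succeeds with $n$ records. Then $\mathbb P_\theta(E_\theta)\ge1-\delta$ for all $\theta$. By disjointness, some $\theta\ne\pi_0$ has $\mathbb P_{\pi_0}(E_\theta)\le\delta/(|F|-1)$. Data processing gives
$$\frac{3072\,n\varepsilon^2}V\ge(1-\delta)\ln\frac{|F|-1}\delta-\ln2\ge\frac{13}{32}\ln\frac{|F|}\delta,$$
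where we used $\delta\le1/8$ and $|F|\ge2$.

**The concentrability version.** Suppose $V\ge2K$. Use Bernoulli rewards with $b=1/2$, noting that $\lambda\le1/4$. For $a\ne\pi_0(x)$, let
$$p(a|x)=\Big(K+\frac{Vu(x,a)}{8\rho}\Big)^{-1},$$
and give the remaining mass, at least $1/K$, to $\pi_0(x)$. Then $\mathbb E_x[1/p(\theta(x)|x)]\le K+V/2\le V$. The KL divergence per record is at most
$$\mathbb E_x\Big[p(\theta(x)|x)\cdot\frac{(2\lambda u(x,\theta(x)))^2}{3/16}\Big]\le\frac{64}3\lambda^2\cdot\frac{8\rho}V\cdot4\rho\le\frac{3072\,\varepsilon^2}V.$$
The testing step is unchanged. ∎

### B.2 Proof of Theorem 3.4 (Upper Bound)

We prove a slightly stronger statement, which is also needed for Theorem 3.6. For the learner of Section 3.3, define
$$T(z)=\frac1n\sum_{t=2n+1}^{3n}\big(\beta Y^{g_t}(z)\wedge1\big).$$

**Proposition B.1.** Let $\varepsilon\le1/2$, $V\in[\varepsilon,1/\varepsilon]$ and $\alpha n\ge\Lambda(M)+\ln(5/\delta)$. Let $\pi$ be admissible, and put $U=T(z)-\beta\mu(\pi)$ for a fresh record $z$. With probability at least $1-\delta$,
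$$\mathbb E_z[U-U^2/32]\ge-\beta\varepsilon/4.$$

Since $\mathbb E_zT\le\beta\mu(\hat\pi)$, this gives $\mu(\hat\pi)\ge\mu(\pi)-\varepsilon/4$. For small $\varepsilon$ we have $M\le\varepsilon^{-16}$, so $\Lambda(M)\lesssim\Lambda(1/\varepsilon)$ by Theorem 3.3. This proves the upper bound. It also covers the concentrability version, since $\mathbb E_x[1/p(\pi(x)|x)]\le V$ implies admissibility.

**Proof.** Let $\tau=1+\beta\mu(\pi)\in[1,3/2]$. For a deterministic policy $g$, define
$$X^g(z)=\frac{1+(\beta Y^g(z)\wedge1)}\tau-1\in[-\tfrac13,1],$$
and let $f_a(v)=v-av^2$. We use five events, each failing with probability at most $\delta/5$. No constant below depends on $c_1$.

*Step 1: the comparator is eligible.* By Markov's inequality, $q\triangleq\mathbb P(\pi(x)\notin L(x))\le\alpha^4/120$. Since $\alpha=\eta\ln(e/\eta)\le2\sqrt\eta$, we get $q\le\eta^2/e^2$. By the Chernoff bound, $\pi$ leaves the menu at more than $3n\eta$ of the $3n$ contexts with probability at most
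$$(eq/\eta)^{3n\eta}\le e^{-3\alpha n}\le\delta/5.$$
Outside this event, $\pi\in\Pi_t$ for all $t$.

*Step 2: the comparator has a good score.* We have $|X^\pi|\le\beta|Y^\pi-\mu(\pi)|$. Also,
$$(\beta Y^\pi-1)_+\le\big(\beta(Y^\pi-\mu(\pi))-\tfrac12\big)_+\le\tfrac12\beta^2(Y^\pi-\mu(\pi))^2,$$
so $\mathbb EX^\pi\ge-\beta^2\mathsf V(\pi)/2$. Using $1/(1+v)\le1-v+2v^2$ for $v\ge-1/2$,
$$\mathbb E\frac1{1+X^\pi}\le1+\tfrac52\beta^2\mathsf V(\pi).\tag{B.1}$$
By Markov's inequality, $\sum_{i\le n}\ln(1+X^\pi(z_i))\ge-4\alpha n$ with probability at least $1-\delta/5$.

Now $\pi_t$ maximizes this sum over $\Pi_t$, and $\ln(1+v)\le f_{1/4}(v)$ for $-1<v\le1$. Hence
$$\sum_{i\le n}f_{1/4}(X^{\pi_t}(z_i))\ge-4\alpha n\qquad\text{for all }t.\tag{B.2}$$

*Step 3: the score transfers to the other records.* Let
$$A_t=\sup_{g\in\Pi_t}\Big[\sum_{i\le n}f_{1/4}(X^g(z_i))-\frac n{t-n}\sum_{i=n+1}^tf_{1/8}(X^g(z_i))\Big],$$
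with $\sup\emptyset=-\infty$. We claim that $\mathbb Ee^{\lambda A_t}\le e^{c\alpha n}$ for a universal $\lambda>0$.

The second term is an average over the $n$-element subsets of $\{n+1,\dots,t\}$. By Jensen's inequality and exchangeability, we may replace it by the sum over $i=n+1,\dots,2n$.

Write $f_{1/4}(v)=f_{3/16}(v)-v^2/16$ and $f_{1/8}(v)=f_{3/16}(v)+v^2/16$, and note that $f_{3/16}(v)^2\le2v^2$ on our range. Swapping $z_i$ with $z_{n+i}$ preserves both the law of the data and the set $\Pi_t$. Apply independent random swaps, condition on the data, and use Cauchy–Schwarz. It then suffices to bound
$$\mathbb E_\sigma\exp\Big(2\lambda\sup_{g\in\Pi_t}\big[\langle\sigma,w^g\rangle-\|w^g\|^2/32\big]\Big),\tag{B.3}$$
where $\sigma$ is a Rademacher vector and $w_i^g=f_{3/16}(X^g(z_i))$ on a fixed block of $n$ records.

Group the policies of $\Pi_t$ by the set $J$ of indices in the block at which they leave the menu, and by their trace on $J$. There are at most $(e/\eta)^{3n\eta}\,2^{3n\eta}\le e^{6\alpha n}$ groups. Within a group,
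$$\|w^g-w^{g'}\|^2=\sum_{i\notin J}s_i\,\mathbf 1\{(x_i,a_i)\in G_g\triangle G_{g'}\}$$
for some weights $s_i\in[0,2]$. Unless all weights vanish, this equals $S\,d_\nu(g,g')$ for some $S\le2n$ and some $\nu$ on which the group has width at most $M$.

Since $\alpha^2/2\ge1/M$, Lemma B.2 shows that each group satisfies the hypothesis of Lemma B.6, with $r_0=\alpha\sqrt n$ and $\Lambda=\Lambda(M)$. Summing that lemma's bound over the groups bounds (B.3) by $e^{c\alpha n}$, which proves the claim.

By Jensen's and Markov's inequalities, $\frac1n\sum_tA_t\le c\alpha n$ with probability at least $1-\delta/5$. Together with (B.2), this gives
$$\sum_tB_t\ge-c\alpha n,\qquad\text{where }B_t\triangleq\frac1{t-n}\sum_{i=n+1}^tf_{1/8}(X^{\pi_t}(z_i)).$$

*Step 4: from records to values.* Let $\xi_t=X^{\pi_t}(z_t)=X^{g_t}(z_t)$. Let $\mathcal G_t$ be generated by $z_1,\dots,z_n$, the multiset $\{z_{n+1},\dots,z_t\}$, and $z_{t+1},\dots,z_{3n}$. These $\sigma$-fields grow as $t$ decreases.

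The policy $\pi_t$ is $\mathcal G_t$-measurable, and given $\mathcal G_t$ the record $z_t$ is uniform on the multiset. So $\mathbb E[f_{1/8}(\xi_t)\mid\mathcal G_t]=B_t$, while $\xi_t$ is $\mathcal G_{t-1}$-measurable. Lemma B.7, applied backward in time, gives
$$\sum_tf_{3/32}(\xi_t)\ge-c\alpha n.$$
Since $g_t$ depends only on $z_1,\dots,z_{t-1}$, Lemma B.7 applied forward in time gives
$$\frac1n\sum_t\mathbb E_zf_{1/16}(X^{g_t}(z))\ge-c\alpha.$$
By concavity, $\mathbb E_zf_{1/16}(U/\tau)\ge-c\alpha$. Finally, $U-U^2/32\ge\tau f_{1/16}(U/\tau)$ and $\alpha=\beta\varepsilon/c_1$. Taking $c_1$ large completes the proof. ∎

### B.3 Proof of Theorem 3.3 (Stability)

Let $b=\lfloor m^{1/15}\rfloor$, which we may assume exceeds any fixed constant. Write $\Lambda_{i,j}=\Lambda(b^i,b^j)$. For integers $i,j\le31$, we prove
$$\text{(I)}\quad\Lambda_{i,j}\lesssim\Lambda_{i-1,j}\ \text{ if }i\ge6,\qquad\qquad\text{(II)}\quad\Lambda_{5,j}\lesssim\Lambda_{15,j-1}\ \text{ if }j\ge16.$$
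A bounded number of applications then gives
$$\Lambda(m^2)\le\Lambda_{31,31}\lesssim\Lambda_{5,31}\lesssim\Lambda_{15,30}\lesssim\Lambda_{5,30}\lesssim\dots\lesssim\Lambda_{15,15}\le\Lambda(m).$$

**Common setup.** Take a witness $(\nu,\rho,F)$ for the left side of (I) or (II), with $H=\ln|F|>0$. By Lemma B.4, we may replace $\nu$ by the uniform distribution on a list of $N\le Hb^{32}$ pairs, with all distances in $(\rho/2,6\rho]$.

Set $\kappa=H/(128\ln b)$ and $k=\lceil\kappa\rceil$. We will apply Lemma B.3 to sets $(S_\pi)_{\pi\in F}$ in a ground set $\Omega$ with $|\Omega|\le Hb^{63}$. In case (b) of that lemma, the number of containers is at most
$$\big(e(|\Omega|+\kappa)/\kappa\big)^\kappa\le b^{64\kappa}=e^{H/2}.$$
So one container holds the sets of a subfamily $F'$ with $\ln|F'|\ge H/2$.

**Proof of (I).** We may assume $\rho<b^{-(i-1)}\le b^{-5}$, since otherwise the original witness already works. Let $\Omega=[N]$ and fix $\pi_0\in F$. Let $S_\pi$ be the set of positions where the traces of $\pi$ and $\pi_0$ differ. Each $S_\pi$ has density at most $6\rho$. Apply Lemma B.3 with $\tau=b^{-2}$.

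*Case (b).* All disagreements within $F'$ lie in the container. Restricting the list to the container multiplies their distances by a common factor greater than $b^2$. The distances then lie in $(\rho',12\rho']$ for some $\rho'\ge b^{-(i-1)}$. Lemma B.2 gives $H/2\le4\Lambda_{i-1,j}$.

*Case (a).* Put $\ell=b^4$, and fill a $k\times\ell$ array with independent uniform points of $\Omega$. A *transversal* chooses one cell in each row. With probability at least $\tau^k$, a given transversal lies in some $S_\pi$. Choose such a $\pi$ as a function of the transversal's entries alone.

In expectation, at most $6\rho k\ell\le k/2$ other cells lie in $S_\pi$. So with conditional probability at least $1/2$, the set $S_\pi$ contains at most $2k$ cells in total. Therefore some array has at least $(\ell\tau)^k/2$ transversals that lie in a set $S_\pi$ containing at most $2k$ cells.

A set of at most $2k$ cells contains at most $4^k$ transversals. The array thus carries at least $(\ell\tau/8)^k\ge\ell^{k/3}$ distinct traces, with pairwise Hamming distances at most $4k$. Lemma B.5 gives $H\lesssim k\ln\ell\lesssim\Lambda_{5,j}\le\Lambda_{i-1,j}$.

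**Proof of (II).** Now $\rho\ge b^{-5}$. For each position $v\in[N]$, number the actions that $F$ uses at its context $x_v$ by distinct elements of $[b^j]$. Let $\Omega=[N]\times[b^j]$, and let $S_\pi$ consist of the points $(v,\text{number of }\pi(x_v))$. Apply Lemma B.3 with $\tau=b^{-7}$.

*Case (b).* Fewer than $b^{-6}N\le\rho N/4$ positions have more than $b^{j-1}$ points in the container. Delete these positions. On the remaining list, $F'$ has width at most $b^{j-1}$, and its Hamming distances lie in $(\rho N/4,6\rho N]$. Lemma B.2 gives $H/2\le5\Lambda_{6,j-1}$.

*Case (a).* Put $\ell=b^{14}$. Draw $k$ independent uniform positions. For each of them, independently draw $\ell$ numbers from $[b^j]$ without replacement. Every transversal of this array consists of $k$ independent uniform points of $\Omega$. So for some array, at least $(\ell\tau)^k=\ell^{k/2}$ transversals each lie in some $S_\pi$. Choose one policy for each such transversal.

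Consider the list of the at most $k\ell$ context–action pairs named by the array. Each chosen policy passes through exactly one pair in each row, namely the one in its transversal. The chosen policies therefore have distinct traces, Hamming distances at most $2k$, and width at most $\ell$. Lemma B.5 gives $H\lesssim k\ln\ell\lesssim\Lambda_{15,14}\le\Lambda_{15,j-1}$. ∎

### B.4 Proof of Proposition 3.2 (Growth of the Local Entropy)

**Natarajan dimension.** Take $d$ shattered contexts. Let $\nu$ be uniform on the pairs formed by each context and the first of its two actions. A Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of $\{0,1\}^d$. Greedy packing gives $e^{d/8}$ policies of width two with distances in $(1/4,1]$. Thus $\Lambda(4)\ge d/8$. The same argument applies to every finite shattered set when $d=\infty$.

For the upper bound, take a witness with $H=\ln|F|>0$. By Lemma B.4, the members of $F$ are distinct on some $N\le27Hm$ contexts. A class of Natarajan dimension at most $d$ on $N$ points with $m$ labels has at most $\sum_{i\le d}\binom Ni m^{2i}$ members (Haussler and Long, 1995). Hence
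$$H/d\le2\ln m+\ln\big(e\max\{1,27Hm/d\}\big),$$
which gives $H\lesssim d\ln m$.

**Star number.** In a star of size $j=\lfloor m\rfloor$, the policies $\pi_1,\dots,\pi_j$ have pairwise distance $2/j$ under the uniform distribution on its pairs. They form a witness with $\rho=1/j$.

Now suppose $s<\infty$. Take a witness with $H=\ln|F|>0$ and fix $\pi_0\in F$. Consider the sets $(G_\pi\triangle G_{\pi_0})\cap\operatorname{supp}\nu$ for $\pi\in F$. In a minimal subfamily covering their union, each set has a point that lies in no other. These points form a star, so the union has mass at most $4s\rho$.

Conditioning $\nu$ on the union gives a witness with $\rho\ge1/(4s)$. By Lemma B.4, the traces of $F$ are distinct on at most $108sH$ pairs. The graphs have VC dimension at most $s$, because a shattered set is a star. Sauer's lemma gives $H\le s\ln(108eH)$, so $H\lesssim s\ln(2s)$. ∎

### B.5 Proof of Theorem 3.6 (Parameter-Free Learning)

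Write the sample size as $4n$. On the first $3n$ records, run the learner of Section 3.3 for every pair $(\varepsilon,V)=(2^{-i},2^l)$ with integers $1\le i\le\log_2n$ and $|l|\le i$. Each run gives a candidate $\hat\pi$, with its own $\beta$ and $T$.

Let $\lambda=1/128$ and $\delta_i=\delta/(20i^3)$. On the last $n$ records, give the candidate the lower confidence bound
$$\sup\Big\{v\in[0,1]:\prod_z\big(1+\lambda(T(z)-\beta v)\big)\ge1/\delta_i\Big\},$$
with $\sup\emptyset=0$. Output the candidate with the largest bound.

The product decreases in $v$ and has expectation at most one at $v=\mu(\hat\pi)$. By Markov's inequality and a union bound, all the lower bounds are valid with probability at least $1-\delta/3$.

Round the target $\varepsilon$ down and the target $V$ up to powers of two. This preserves admissibility, and by Theorem 3.3 it changes the required sample size by a constant factor. For the resulting candidate, Proposition B.1 holds with probability at least $1-\delta/3$.

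We may assume $v=\mu(\pi)-\varepsilon\ge0$. Then $T-\beta v=U+\beta\varepsilon$, and
$$\mathbb E_z\frac1{1+\lambda(U+\beta\varepsilon)}\le1-\lambda\,\mathbb E_z[U-4\lambda U^2]-\lambda\beta\varepsilon(1-4\lambda\beta\varepsilon)\le1-\frac{\beta\varepsilon}{256}.$$
So this candidate's bound falls below $v$ with probability at most $e^{-n\beta\varepsilon/256}/\delta_i$. The assumed sample size makes this at most $\delta/3$. On the three good events, the output has value at least $v$. ∎

### B.6 Technical Lemmas

**Lemma B.2 (Other distance ratios).** Suppose $F\subseteq\Pi$ has width at most $\ell$ on $\nu$, and its pairwise distances lie in $(\rho,R\rho]$, where $\rho\ge1/m$ and $R\ge2$. Then $\ln|F|\le\Lambda(m,\ell)\log_2R$.

*Proof.* For $R\le4$, this follows from the definition. For $R>4$, take a maximal subfamily with distances greater than $R\rho/4$. It has at most $e^{\Lambda(m,\ell)}$ members. The balls of radius $R\rho/4$ around them cover $F$ and have diameter at most $R\rho/2$. Induct on $\lceil\log_2R\rceil$. ∎

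**Lemma B.3 (Containers).** Let $(S_\pi)$ be a family of subsets of a finite set $\Omega$. Let $k\ge1$ be an integer and $\tau\in(0,1)$. At least one of the following holds.

- (a) With probability at least $\tau^k$, $k$ independent uniform points of $\Omega$ lie in a common $S_\pi$.
- (b) There are at most $\binom{|\Omega|+k-1}{k-1}$ subsets of $\Omega$, called containers, each of density less than $\tau$, such that every $S_\pi$ lies in one of them.

*Proof.* For a multiset $T$ with $|T|\le k$, let $f(T)$ be the probability that $T$ and $k-|T|$ independent uniform points all lie in a common $S_\pi$. Call $T$ *light* if $f(T)<\tau^{k-|T|}$. If (a) fails, the empty multiset is light.

For light $T$ with $|T|<k$, let $U(T)=\{\omega:T+\omega\text{ is not light}\}$. Since $f(T)$ is the average of $f(T+\omega)$ over $\omega$, Markov's inequality shows that $U(T)$ has density less than $\tau$.

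Given $\pi$, take a largest light multiset $T$ with elements in $S_\pi$. We have $|T|<k$, since otherwise $f(T)=1$. By maximality, $S_\pi\subseteq U(T)$. The bound in (b) is the number of multisets of size less than $k$. ∎

**Lemma B.4 (Subsampling).** For a witness with $H=\ln|F|>0$, there is a list of at most $27H/\rho$ pairs from $\operatorname{supp}\nu$ whose uniform distribution puts all distances in $F$ in $(\rho/2,6\rho]$.

*Proof.* Draw $N=\lceil25H/\rho\rceil$ pairs from $\nu$. By the Chernoff bound, a given distance changes by at least half its value with probability at most $2e^{-N\rho/12}$. There are fewer than $e^{2H}/2$ distances, so the union bound is below one. ∎

**Lemma B.5 (Many traces give a witness).** Let $\ell\ge55$. Suppose that on a list of at most $k\ell$ pairs, at least $\ell^{k/3}$ policies of $\Pi$ have distinct traces, pairwise Hamming distances at most $4k$, and width at most $\ell'$. Then $k\ln\ell\le42\,\Lambda(20\ell,\ell')$.

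*Proof.* A Hamming ball of radius $k/20$ has at most $(20e\ell)^{k/20}\le\ell^{k/6}$ points. Greedy packing leaves at least $\ell^{k/6}$ policies with Hamming distances in $(k/20,4k]$. Apply Lemma B.2 with $R=80$. ∎

**Lemma B.6 (Offset process).** Let $W\subset\mathbb R^n$ be finite, $r_0>0$ and $\Lambda\ge\ln2$. Suppose that, whenever $r\ge r_0$ and $R\ge2r$, every subset of $W$ with pairwise distances in $(r,R]$ has log-cardinality at most $2\Lambda\log_2(R/r)$. Then, for a universal $\lambda_0>0$,
$$\mathbb E_\sigma\exp\Big(\lambda_0\max_{w\in W}\big[\langle\sigma,w\rangle-\|w\|^2/32\big]\Big)\le\exp\big(c(\Lambda+r_0\sqrt n)\big).$$

*Proof.* For each nonempty shell $\{w\in W:j-1\le\|w\|^2<j\}$, let $Q_j$ be the maximum of $\langle\sigma,w\rangle$ over that shell. Dudley's entropy bound, truncated at $r_0$, gives
$$\mathbb EQ_j\le c\,r_0\sqrt n+c\int_0^{\sqrt j}\sqrt{\Lambda\log_2(2\sqrt j/r)}\,dr\le c\big(r_0\sqrt n+\sqrt{j\Lambda}\big).$$
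The variable $Q_j$ is a convex $\sqrt j$-Lipschitz function of independent signs. Such functions satisfy $\ln\mathbb Ee^{\lambda Q_j}\le\lambda\mathbb EQ_j+c\lambda^2j$ for $\lambda\ge0$ (Boucheron et al., 2013, Chapters 5–6).

Use $c\sqrt{j\Lambda}\le j/128+32c^2\Lambda$, and choose $\lambda_0$ with $c\lambda_0\le1/128$. Shell $j$ then contributes at most $\exp\big(c(\Lambda+r_0\sqrt n)-\lambda_0j/64\big)$. Sum over $j$. ∎

**Lemma B.7 (Martingale steps).** Let $\xi_t\in[-1,1]$ be adapted to a filtration, and let $\mathbb E_t$ denote expectation given the past. Let $a'\ge0$ and $a=a'+1/32\le1$. Each of the following holds with probability at least $1-\delta$:
$$\sum_t\mathbb E_tf_a(\xi_t)\le\sum_tf_{a'}(\xi_t)+128\ln\tfrac1\delta,\qquad\sum_tf_a(\xi_t)\le\sum_t\mathbb E_tf_{a'}(\xi_t)+128\ln\tfrac1\delta.$$

*Proof.* Let $\lambda=1/128$ and $f\in\{f_a,f_{a'}\}$. Since $|f(v)|\le2|v|$ on $[-1,1]$ and $e^v\le1+v+v^2$ for $|v|\le1$,
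$$\ln\mathbb E_te^{\pm\lambda f(\xi_t)}\le\pm\lambda\,\mathbb E_tf(\xi_t)+\tfrac\lambda{32}\,\mathbb E_t\xi_t^2.$$
Hence the products of $e^{\lambda(\mathbb E_tf_a(\xi_t)-f_{a'}(\xi_t))}$, and those of $e^{\lambda(f_a(\xi_t)-\mathbb E_tf_{a'}(\xi_t))}$, are supermartingales. Apply Markov's inequality. ∎

## Appendix C. Deferred Proofs for Large Action Spaces

### C.1 Proof of Proposition 4.1 (Selection Can Fail)

Let $\mathcal X$ be a disjoint union of blocks $\mathcal X_N$ of size $2N$, for $N\ge1$. For each $N$-element set $S\subset\mathcal X_N$ and each $j\in\{0,1\}$, define a policy $\pi_{S,j}$. It plays $j$ on $S$. Elsewhere, it plays an action that no other policy uses.

If two contexts were shattered, each action involved would be used by two policies, so it would be $0$ or $1$. But no policy plays both $0$ and $1$. Hence $d=1$.

Take $N=8n$, and draw $S\subset\mathcal X_N$ uniformly among the $N$-element subsets. Let contexts be uniform on $S$, let $p$ be uniform on $\{0,1\}$, and let the reward be $\mathbf 1\{a=0\}$. Then $\pi_{S,0}$ has value $1$, variance $1$ and coverage $2$.

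The log reveals at most $n$ points of $S$. Given the log, every other point lies in $S$ with probability at most $1/2$. So every policy in $\Pi$ has conditional expected value at most $(n+N/2)/N=5/8$, while $p$ has value $1/2$. By Markov's inequality, a selection rule reaches value $3/4$ with probability at most $5/6$. Some fixed $S$ therefore has the claimed property. ∎

### C.2 Proof of Theorem 4.2 (Betting on Consistent Subsets)

We bound $Z_n$ from below using $\pi$, and from above using $\hat\pi$. We use three events, each failing with probability at most $\delta'=\delta/3$. We may assume $\mathsf V(\pi)<\infty$.

**Lower bound on the wealth.** Every subset of the records with $a_t=\pi(x_t)\in L(x_t)$ is consistent. Hence
$$Z_n\ge\prod_{t\le n}\big(1+w_t\mathbf 1\{a_t=\pi(x_t)\in L(x_t)\}\big).$$
Let $\tau=1+\beta\mu(\pi)$ and $\zeta=\sqrt{(\mathsf V(\pi)+1)/M}$. The event $a=\pi(x)\notin L(x)$ has probability at most $1/M$. By Cauchy–Schwarz, $\mathbb E[Y^\pi\mathbf 1\{a\notin L(x)\}]\le\zeta$.

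Since $v\mapsto1/(1+v)$ is $1$-Lipschitz on $[0,\infty)$, the calculation (B.1) gives
$$\mathbb E\frac\tau{1+w_1\mathbf 1\{a_1=\pi(x_1)\in L(x_1)\}}\le1+\tfrac52\beta^2\mathsf V(\pi)+\tfrac32\beta\zeta.$$
By Markov's inequality, with probability at least $1-\delta'$,
$$\ln Z_n\ge n\ln\tau-n\big(\tfrac52\beta^2\mathsf V(\pi)+\tfrac32\beta\zeta\big)-\ln\tfrac1{\delta'}.\tag{C.1}$$

**The cost of prediction errors.** Draw a consistent $\sigma\subseteq[t]$ with probability proportional to $\prod_{i\in\sigma}w_i$. Let $e_t$ be the probability that $t\in\sigma$ and $h(\sigma-t,x_t)\ne a_t$.

Split the terms of $Z_t$ that contain $t$ according to whether $h$ predicts $a_t$ correctly. This gives
$$Z_t\le Z_{t-1}+Z_{t-1}\,w_t\,g_t(a_t|x_t)+Z_te_t.$$
Since $w_t\le1$, we have $Z_t\le2Z_{t-1}$. Therefore
$$\frac{Z_t}{Z_{t-1}}\le\big(1+w_tg_t(a_t|x_t)\big)\,e^{2e_t}.\tag{C.2}$$

Condition on the multiset $\{z_1,\dots,z_t\}$ and on $z_{t+1},\dots,z_n$. The last record $z_t$ is then uniform on the multiset. Each consistent $\sigma$ has at most $D$ mispredicted elements, so the conditional mean of $e_t$ is at most $1\wedge(D/t)$.

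These conditioning $\sigma$-fields grow as $t$ decreases, and $e_t$ is measurable with respect to the one with index $t-1$. Using $e^v\le1+2v$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_te_t\Big)\le\exp\Big(2\sum_t1\wedge\frac Dt\Big)\le\exp\big(4D\ln(e+n/D)\big).$$
So with probability at least $1-\delta'$,
$$\sum_te_t\le4D\ln(e+n/D)+\ln\tfrac1{\delta'}.\tag{C.3}$$

**Upper bound on the wealth.** Given the past, $w_tg_t(a_t|x_t)$ has mean at most $\beta\mu(g_t)$. By Markov's inequality and concavity, with probability at least $1-\delta'$,
$$\sum_t\ln\big(1+w_tg_t(a_t|x_t)\big)\le\sum_t\ln\big(1+\beta\mu(g_t)\big)+\ln\tfrac1{\delta'}\le n\ln\big(1+\beta\mu(\hat\pi)\big)+\ln\tfrac1{\delta'}.\tag{C.4}$$

Combining (C.1)–(C.4) with $Z_0=1$ gives
$$\ln\frac{1+\beta\mu(\pi)}{1+\beta\mu(\hat\pi)}\le\tfrac52\beta^2\mathsf V(\pi)+\tfrac32\beta\zeta+\frac{8D\ln(e+n/D)+4\ln(1/\delta')}n.$$
When $\mu(\pi)\ge\mu(\hat\pi)$, the left side is at least $\frac23\beta(\mu(\pi)-\mu(\hat\pi))$. This proves the theorem. ∎

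### C.3 Proof of Corollary 4.3 (Learnability)

If $d=\infty$, then $n^\star_\infty\ge n^\star=\infty$ for small $\varepsilon$, by Theorem 3.4 and Proposition 3.2.

Suppose $d<\infty$. We use the one-inclusion bound of Brukhim et al. (2022). It states that for any $\mathcal H\subseteq[M]^j$ of Natarajan dimension at most $d$, there is a rule that guesses each coordinate of a vector from its other coordinates, and that errs on $O(d\ln M)$ coordinates of each vector in $\mathcal H$.

Define $h(\sigma,x)$ as follows. If $x$ occurs in $\sigma$, return its action there. Otherwise, apply the rule to the restrictions of $\Pi$, to $x$ and the contexts of $\sigma$, that stay within the menu. This is an $O(d\ln M)$-predictor.

We may assume $\varepsilon\le1/2$ and $V\ge\varepsilon$. Take $\beta=\varepsilon/(cV)$ and $M=c(V+1)/\varepsilon^2$. Theorem 4.2 gives regret at most $\varepsilon$ once
$$n\gtrsim\frac V{\varepsilon^2}\Big(D\ln\frac V{\varepsilon^2}+\ln\frac1\delta\Big).$$
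This proves finiteness, and it gives the stated bound when $V\le1/\varepsilon$.

For linear policies, take $M=\infty$. Let $h(\sigma,\cdot)$ be the policy given by the minimum-norm $\theta$ satisfying
$$\langle\theta,\varphi(x,a)-\varphi(x,a')\rangle\ge1\qquad\text{for all }(x,a)\in\sigma\text{ and }a'\ne a.$$
By the optimality conditions and Carathéodory's theorem, $\theta$ is a nonnegative combination of at most $q$ active constraint vectors. Removing an element of $\sigma$ that contributes none of these leaves $\theta$ unchanged, so that element is predicted correctly. Hence $h$ is a $q$-predictor. ∎
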